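# Exact Algorithms for Isotonic Regression with Arbitrary Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Xing solved penalized isotonic regression on a chain of $p$ variables in $O(p^{k-1}+p)$ time when the penalty has $k$ convex pieces. We ask how many *scalar* problems must really be solved, and find that the answer does not depend on $k$. For any closed penalty that is bounded below, fewer than $5p^2/2$ evaluations of its scalar proximity operator on intervals give an exact global minimizer. The evaluations can be chosen before looking at the penalty, and the remaining work is $O(p^2\log p)$. A converse theorem shows that $\Omega(p^2)$ evaluations are necessary, even for adaptive randomized algorithms. When the weights are sorted, as in the nonconvex variants of SLOPE, we prove that online pooling is exact for every penalty, and that $O(p\log^2p)$ evaluations suffice in expectation.

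## 1. Introduction

Suppose we know how to shrink one number. How much harder is it to shrink $p$ numbers that must stay in order? For a convex penalty it is hardly harder at all. The pool-adjacent-violators (PAV) algorithm [1, 2] merges neighbors that are out of order, treats each merged block as one number, and finishes after $O(p)$ scalar problems. This is what makes order restricted regularizers such as SLOPE [3] practical.

Nonconvex penalties reduce bias, but they break this argument. Yu and Xing [4] showed that their generalized PAV algorithm is correct for all data and weights only if the penalty is convex. For a *$k$-convex* penalty, one with $k$ convex pieces, they enumerate the assignments of variables to pieces in $O(p^{k-1}+p)$ time. This suggests that the order constraint becomes more expensive as the penalty becomes less convex.

Other approaches also depend on the shape of the penalty. Bach [5] and Lim [6] treat general nonconvex losses by discretization, at a cost that grows with the accuracy. Cui et al. [7] give an exact dynamic program for S-shaped utilities, under conditions on their first three derivatives. For sorted penalties with an increasing second derivative, such as the sorted $\ell_q$ penalty, Gagneux, Massias and Soubies [8] characterize the local minimizers and propose a heuristic for finding a global one. The precedent closest to ours is *ironing* in mechanism design [9]. As Toikka [10] showed, it needs no convexity when the objective is suitably separable. In our setting this is the case where every variable is penalized in the same proportion to its weight.

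Our goal is to determine the cost of the order constraint when both the penalty and the positive weights are arbitrary. In §3 we prove that a global minimizer can always be assembled from the solutions of $O(p^2)$ scalar problems, whose list does not depend on the penalty. We complement this with a matching lower bound. In §4 we turn to sorted weights and show that pooled variables never have to be separated again, whatever the penalty. In §5 we use this structure to reduce the expected number of scalar problems to $O(p\log^2p)$.

## 2. Problem definition

We consider problem (14) of [4], with the chain written in increasing order:

$$\min_{x_1\le\cdots\le x_p}\ \sum_{i=1}^p g_i(x_i),\qquad g_i(t)=w_it^2-m_it+\lambda_if(t).\tag{1}$$

Throughout, $w_i,\lambda_i>0$, and $f:\mathbb R\to\mathbb R\cup\{\infty\}$ is proper, closed and bounded below. The set of minimizers is therefore nonempty and compact.

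**Definition 1** (Call). *A call specifies $\alpha>0$, $\beta\in\mathbb R$ and a closed interval $I$, possibly unbounded or a single point. It returns*

$$\min_{t\in I}\ \alpha t^2-\beta t+f(t)\tag{2}$$

*and, if this value is finite, the smallest minimizer.*

A call is a scalar proximity operator restricted to an interval. The algorithm of [4] uses the same operation, with $I$ one of the convex pieces. We access $f$ only through calls, and count arithmetic operations on real numbers separately.

**Example 1** (Infinitely many pieces). *Neither $|t|^q$ with $0<q<1$ nor the quantization penalty $\operatorname{dist}(t,\mathbb Z)$ is $k$-convex for any finite $k$. For both, a call only compares a bounded number of local minimizers and endpoints.*

**Example 2** (Sorted penalties [3, 8]). *Consider the proximity operator at $\mathbf y$ of $\sum_i\lambda_i\psi(|x|_{(i)})$, where $|x|_{(1)}\le\cdots\le|x|_{(p)}$. By the rearrangement inequality, some solution has the signs of $\mathbf y$ and the same order of magnitudes. We obtain (1) with $w_i=\frac12$, $m_i=|y|_{(i)}$, and $f$ equal to $\psi$ on $\mathbb R_+$ and to $\infty$ elsewhere. The usual choice is $\lambda_1\le\cdots\le\lambda_p$.*

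A *block* is a nonempty set of consecutive indices $B=(a,b]=\{a+1,\dots,b\}$. We write

$$\Lambda_B=\sum_{i\in B}\lambda_i,\qquad G_B=\sum_{i\in B}g_i=\Lambda_B(f+q_B),$$

where $q_B$ is a known quadratic. Minimizing $G_B$ over a closed interval takes one call. The *mean* of $B$ at $\tau\in\mathbb R$ is

$$s_B(\tau)=-q_B'(\tau)=\frac1{\Lambda_B}\sum_{i\in B}\lambda_i\cdot\frac{m_i-2w_i\tau}{\lambda_i}.\tag{3}$$

It is a weighted average, it is affine in $\tau$, and it does not involve $f$.

## 3. A pooling principle for arbitrary penalties

The difficulty with nonconvex $f$ is that a block may be unable to reach its global minimizer because other blocks are in the way. It then sits at one of possibly very many local minimizers. We show that the means (3) narrow these down to a short list.

Call $B$ *firm* at $\tau$ if every proper prefix of $B$ has a strictly larger mean than $B$ at $\tau$. Equivalently, every proper suffix has a strictly smaller mean. The set $U_B$ of such $\tau$ is an open interval, possibly empty, and it is $\mathbb R$ for a singleton.

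**Definition 2** (Cuts and cells). *Each block $C$ with $U_C\neq\emptyset$ generates at most two cuts.*

- *If $\theta=\inf U_C$ is finite, then $\theta$ is a cut of the shortest prefix of $C$ that has the smallest mean at $\theta$.*
- *If $\theta=\sup U_C$ is finite, then $\theta$ is a cut of the shortest suffix of $C$ that has the largest mean at $\theta$.*

*The cuts of a block $B$ lie in $U_B$ and divide it into open intervals. The cells of $B$ are the closures of these intervals, together with the cuts themselves as single points. If $U_B=\emptyset$, then $B$ has no cells.*

One block may receive many cuts, but there are at most $p(p-1)$ cuts altogether. Each adds at most two cells, so the total number of cells is at most

$$\tfrac12p(p+1)+2p(p-1)<\tfrac52p^2.\tag{4}$$

**Theorem 1.** *There are a minimizer $\mathbf x$ of (1) and a partition of $\{1,\dots,p\}$ into blocks such that, on each block $B$, $\mathbf x$ is constant and equals the smallest minimizer of $G_B$ over some cell of $B$.*

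*Proof.* Take a minimizer $\mathbf x$ with the smallest coordinate sum. Partition each level set $\{i:x_i=t\}$ by repeatedly removing the shortest prefix of smallest mean at $t$. The resulting blocks are firm at $t$, and their means at $t$ are nondecreasing.

Fix one of these blocks, $B=(a,b]$. Within its level set we have

$$s_{(h,a]}(t)\le s_B(t)\le s_{(b,i]}(t)\qquad(h<a,\ i>b).\tag{5}$$

Indeed, $(b,i]$ consists of whole later blocks and a prefix of a later block, and symmetrically for $(h,a]$.

If $t$ is a cut of $B$, there is nothing to prove. Otherwise $t$ is interior to a cell $J$. The interior of $J$ lies in $U_B$ and contains no cut of $B$. Put

$$\varphi(u)=\big(G_B(u)-G_B(t)\big)/\Lambda_B.$$

We must show that, within $J$, we have $\varphi\ge0$ to the right of $t$ and $\varphi>0$ to the left.

Suppose that $v\in J$, $v>t$ and $\varphi(v)<0$. If some $x_i\in(t,v)$ has $\varphi(x_i)<0$, replace $v$ by the smallest such $x_i$. Let $j\ge b$ be the last index with $x_j<v$. Then $\varphi(x_i)\ge0$ for $b<i\le j$.

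For these $i$, define the quadratics $S_i=\Lambda_{(b,i]}(q_B-q_{(b,i]})$, and let $S_b=0$. They satisfy

$$S_i'=\Lambda_{(b,i]}\big(s_{(b,i]}-s_B\big),\qquad g_i=\lambda_i\varphi-(S_i-S_{i-1})+\text{const}.$$

By summation by parts, moving $x_{b+1},\dots,x_i$ to a common value $u$ changes the objective by

$$\Delta_i(u)=\sum_{h=b+1}^{i}\lambda_h\big[\varphi(u)-\varphi(x_h)\big]-\big[S_i(u)-S_i(x_i)\big]-\sum_{h=b+1}^{i-1}\big[S_h(x_{h+1})-S_h(x_h)\big].\tag{6}$$

Let $\mu_i=(t+x_i)/2$. We prove by induction on $i$ that

$$S_i'\ge0\ \text{ on }[\mu_i,v]\qquad(b<i\le j).\tag{7}$$

We first check the left endpoint. If $x_i=t$, then $S_i'(\mu_i)\ge0$ by (5). If $x_i>t$, moving $x_{b+1},\dots,x_i$ down to $t$ is feasible, so $\Delta_i(t)\ge0$. For $u=t$ the first sum in (6) is nonpositive, and the last sum is nonnegative by induction. Hence

$$0\le S_i(x_i)-S_i(t)=(x_i-t)\,S_i'(\mu_i).$$

Since $S_i'$ is affine, it remains to rule out $S_i'(v)<0$. In that case $S_i'$ vanishes at some $\theta\in[\mu_i,v)$ and is negative on $(\theta,v)$. Consider the prefixes of $C=(a,i]$ on the interval $[\theta,v)$, which lies in the interior of $J$.

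- The prefixes shorter than $B$ have mean larger than $s_B$, because $B$ is firm.
- The prefixes $(a,h]$ with $b<h<i$ have mean at least $s_B$, by induction and $\mu_h\le\mu_i$.
- The block $C$ has mean equal to $s_B$ at $\theta$, and smaller than $s_B$ on $(\theta,v)$.

Thus $C$ is firm on $(\theta,v)$ but not at $\theta$, so $\theta=\inf U_C$. Moreover, $B$ is the shortest prefix of $C$ with the smallest mean at $\theta$. So $\theta$ is a cut of $B$ in the interior of $J$, which is impossible. This proves (7).

Now move $x_{a+1},\dots,x_j$ up to $v$. This is feasible and changes the objective by $\Lambda_B\varphi(v)+\Delta_j(v)$, where $\Delta_b=0$. By (6) and (7), $\Delta_j(v)\le0$. The objective strictly decreases, a contradiction.

Finally, suppose that $v\in J$, $v<t$ and $\varphi(v)\le0$. Firmness, Definition 2 and (5) are preserved when we reverse the indices and reflect the real line. The same argument therefore gives a feasible downward move that does not increase the objective. This contradicts the minimality of the coordinate sum. ∎

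Theorem 1 turns (1) into a shortest path problem.

**Theorem 2.** *Problem (1) can be solved exactly with fewer than $5p^2/2$ calls and $O(p^2\log p)$ other operations. The calls depend only on $\mathbf w,\mathbf m,\boldsymbol\lambda$, so they can all be made in parallel.*

*Proof.* Fix $a$ and insert the lines $s_{(a,b]}$, for $b=a+1,\dots,p$, into a lower envelope. Label every edge and vertex of the envelope by the earliest line attaining it. The interval $U_{(a,b]}$ is the set where the new line lies strictly below the current envelope. The label at its left endpoint identifies the prefix to be cut. Each insertion takes $O(\log p)$ amortized time, as in incremental planar convex hulls [11]. The suffix cuts are found symmetrically, so all cells are listed in $O(p^2\log p)$ time.

Make one call per cell. By (4) this gives fewer than $5p^2/2$ candidates $((a,b],t)$ of finite cost. Sort them by $t$, breaking ties by $a$. Starting from $D_0=0$ and $D_1=\cdots=D_p=\infty$, process them in this order by

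$$D_b\leftarrow\min\{D_b,\ D_a+G_{(a,b]}(t)\},$$

and store with each candidate its predecessor at that moment. Every path so formed has nondecreasing values, hence is feasible. The candidates from Theorem 1 are processed in their correct order, so $D_p$ is the minimum of (1). ∎

The penalty thus affects the running time only through the cost of one call. If a call is implemented by visiting all $k$ pieces, that cost is of course $O(k)$. Often it is much smaller, as in Example 1 and in the following case.

**Example 3** (Tabulated penalties). *Let $f$ be given by a table of $k$ points, and be $\infty$ elsewhere. A call minimizes a linear function over a consecutive range of the points $(t,t^2,f(t))\in\mathbb R^3$. Store the table in a balanced tree, with a Dobkin–Kirkpatrick hierarchy [12] for the convex hull at each node, and break ties by symbolic perturbation. This takes $O(k\log^2k)$ time and answers a call in $O(\log^2k)$ time. The total is $O((k+p^2)\log^2(kp))$, compared with $O(kp)$ for the grid dynamic program discussed in [6].*

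It may seem wasteful to fix all calls in advance. The following converse shows that only a constant factor is lost.

**Theorem 3.** *For every even $p\ge10$ there are $\mathbf w,\mathbf m,\boldsymbol\lambda$ such that any randomized algorithm that solves (1) with probability at least $2/3$ for every $f$ needs at least $p(p-3)/18$ calls in the worst case. This holds even if $f$ is $O(p^2)$-convex, and the sequence $w_i/\lambda_i$ becomes nonincreasing after one entry is deleted.*

*Proof.* Let $p=2n$. We construct $n$ tied minimizers, each with $n$ coordinate values of its own, and then lower $f$ at one of these $n^2$ values.

Our $f$ has a finite domain of size $O(p^2)$, so it is $O(p^2)$-convex. We may also ignore the signs of the $w_i$. Replacing $f(t)$ by $f(t)-Mt^2$ and $w_i$ by $w_i+M\lambda_i$ leaves each $g_i$ unchanged and shifts all ratios $w_i/\lambda_i$ equally.

*The instance.* For $1\le i\le n+1$ let $u_i=(n+1-i)/(4n)$ and $\sigma_i=1-u_i$. Put $\sigma=\sum_{i\le n}\sigma_i<n$ and $K=8n^2$. The domain of $f$ consists of a large number $H$ and the points $c-u_i$, where $1\le c\le n$ and $1\le i\le n+1$. Set $f(H)=0$ and $f(c-u_i)=\frac12u_i^2-u_i$, and take

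$$\begin{aligned}
g_i(t)&=f(t)-\sigma_it &&(1\le i\le n),\\
g_{n+1}(t)&=\tfrac K2(n-t)^2+\sigma t+f(t)/H,\\
g_{2n+1-r}(t)&=K\big(t-r-\tfrac12\big)(1-t/H)+f(t)/H&&(1\le r\le n-1).
\end{aligned}$$

The ratios $w_i/\lambda_i$ in the three lines are $0$, $KH/2$ and $-K$. Only entry $n+1$ is out of order.

*Its minimizers.* There are finitely many monotone assignments of the variables to the domain. Consider the limits of their costs as $H\to\infty$. If $x_{n+1}=H$, the limit is $\infty$. So let $x_{n+1}=c-u$, where $u\in\{u_1,\dots,u_{n+1}\}$.

In the limit, variable $2n+1-r$ costs $0$ at $H$ and $K(t-r-\frac12)$ at any other point $t$. Its unique best choice is $c-u$ if $r\ge c$, and $H$ otherwise. These choices respect the order. With them, the last $n$ variables cost

$$\tfrac K2(n-c+u)^2+\sigma(c-u)+K\sum_{r=c}^{n-1}\big(c-u-r-\tfrac12\big)=\sigma c+\tfrac K2u^2-\sigma u.$$

This is strictly larger than $\sigma c$ unless $u=0$, since a nonzero $u$ is at least $1/(4n)$. For $i\le n$ we have

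$$g_i(c'-u')=\tfrac12(u'-u_i)^2-\tfrac12u_i^2-\sigma_ic'.$$

Subject to $c'\le c$, this is uniquely minimized at the point $c-u_i$. The limiting minimum is therefore $-\frac12\sum_iu_i^2$. It is attained by exactly $n$ assignments $\mathbf x^1,\dots,\mathbf x^n$, where $\mathbf x^c$ begins with $(c-u_1,\dots,c-u_n,c)$.

*A generic perturbation.* Let $Z=\{c-u_i:1\le c,i\le n\}$. Each point of $Z$ occurs once in exactly one $\mathbf x^c$, at a variable with $\lambda_i=1$. Regard the values of $f$ on $Z$ as parameters. The condition that all $\mathbf x^c$ have equal cost prescribes the differences between the $n$ sums $\sum_{i\le n}f(c-u_i)$. It defines an affine subspace $A$ whose distance from the original values tends to zero as $H\to\infty$.

Since $n\ge5$, any four coordinates can be varied freely within $A$. So the third divided difference of $f$ on any four points of $Z$ is a nonconstant affine function on $A$. Fix a large $H$, and choose values in $A$ near the original ones for which none of these differences vanishes. The minimizers of (1) are then exactly $\mathbf x^1,\dots,\mathbf x^n$.

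Third divided differences annihilate quadratics. Hence, for small $\varepsilon>0$, there is no quadratic $q$ for which $f+q$ varies by at most $\varepsilon$ over four points of $Z$.

*Hiding a point.* For $z\in Z$, let $f_z$ be $f$ lowered by $\varepsilon$ at $z$. For small $\varepsilon$, the unique minimizer under $f_z$ is the $\mathbf x^c$ that contains $z$. A call distinguishes $f_z$ from $f$ only if $z$ lies in its interval and is within $\varepsilon$ of optimal in (2). Each call does so for at most three points $z$.

Consider an algorithm making at most $Q$ calls. Fix its random choices and run it on $f$. For all but $3Q$ points $z$, its run on $f_z$ is identical, and the common output is correct for at most $n$ of these. Averaging over the random choices gives $3Q+n\ge\frac23n^2$, that is, $Q\ge p(p-3)/18$. ∎

## 4. Online algorithm for sorted weights

From now on we assume that the weights are *sorted*:

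$$w_1/\lambda_1\ge w_2/\lambda_2\ge\cdots\ge w_p/\lambda_p.\tag{8}$$

This holds for the usual weights in Example 2. It says that the functions $g_i/\lambda_i$ become less convex along the chain.

Starting from $V_0=0$, $t_0=-\infty$ and $\rho_0=0$, define

$$F_j=V_{j-1}+g_j,\qquad t_j\in\arg\min F_j,\qquad \rho_j=F_j(t_j),\qquad V_j(t)=F_j(\min\{t,t_j\}).\tag{9}$$

Thus $F_j(t)$ is the cost of the first $j$ variables when $x_j=t$ and $x_i=\min\{t_i,x_{i+1}\}$ for $i<j$. Step $j$ appends $t_j$ to the previous solution and lowers all larger entries to $t_j$. Variables that have been pooled stay pooled.

For convex $g_i$, (9) is the familiar dynamic program for isotonic regression (see, e.g., [13]). For nonconvex $g_i$ it is not the Bellman recursion, since $V_j(t)$ can be strictly larger than $\min_{u\le t}F_j(u)$. It ignores every local minimum to the left of $t_j$. Under (8) this does no harm.

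**Theorem 4.** *Suppose (8) holds. For every $f$ and every choice of minimizers in (9), the vector given by $x_p=t_p$ and $x_i=\min\{t_i,x_{i+1}\}$ solves (1).*

Before the proof, we describe how to carry out (9). For $0\le a\le m$, define the *column* of $a$ at time $m$ as

$$I_a^m=\{t\in\mathbb R:\ t_a\le t<t_h\ \text{ for all }a<h\le m\}.$$

The nonempty columns at time $m$ partition $\mathbb R$. Unrolling (9) and using $V_h\le F_h$ gives, for $j>m$,

$$F_j\le V_m+G_{(m,j]}\ \text{ on }\mathbb R,\qquad V_m+G_{(m,j]}=\rho_a+G_{(a,j]}\ \text{ on the closure of }I_a^m.\tag{10}$$

Taking $m=j-1$, we see that $t_j$ exists and can be found with one call per nonempty column. By Theorem 4, this solves all prefix problems online with at most $p(p+1)/2$ calls and $O(p^2)$ other operations.

Say that a point $z$ of an interval $I$ *supports* a function $F$ on $I$ if $F(z)<\infty$ and there is a slope $\gamma$ with $F(u)\ge F(z)+\gamma(u-z)$ for all $u\in I$. This property is preserved by sums and positive multiples.

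**Lemma 1.** *Suppose (8) holds. If $z$ supports $G_{(a,b]}$ on $I$, then it supports $g_i$, $F_i$ and $V_i$ on $I$ for all $i\le a$.*

*Proof.* By (8), $g_i/\lambda_i$ is $G_{(a,b]}/\Lambda_{(a,b]}$ plus a convex quadratic, so $z$ supports $g_i$. By induction it suffices to show that if $z$ supports $F_i$, say with slope $\gamma$, then it supports $V_i$.

If $t_i\le z$, then $z$ minimizes $V_i$. If $t_i$ lies to the right of $I$, then $V_i=F_i$ on $I$. In the remaining case $z<t_i\in I$, and $F_i(t_i)\le F_i(z)$ forces $\gamma\le0$. We have $V_i=F_i$ up to $t_i$, and for $u\ge t_i$,

$$V_i(u)=F_i(t_i)\ge F_i(z)+\gamma(t_i-z)\ge V_i(z)+\gamma(u-z).\qquad∎$$

*Proof of Theorem 4.* The stated vector is feasible and has cost $\rho_p$. Take any minimizer of (1), with level sets $B_\ell=(b_{\ell-1},b_\ell]$ and values $y_1<\cdots<y_n$. Put $y_0=-\infty$.

We first show, by downward induction, that $y_\ell$ minimizes $G_{B_\ell}$ over all $t\ge y_{\ell-1}$. This is clear for $\ell=n$. For $\ell<n$, optimality gives the claim for $y_{\ell-1}\le t\le y_{\ell+1}$. By induction, $y_{\ell+1}$ supports $G_{B_{\ell+1}}$ on $[y_\ell,\infty)$ with slope zero. By Lemma 1 it also supports $G_{B_\ell}$ there. The slope is nonnegative because $G_{B_\ell}(y_\ell)\le G_{B_\ell}(y_{\ell+1})$. Hence no point beyond $y_{\ell+1}$ is better than $y_\ell$.

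Next we show that

$$V_{b_\ell}(y_{\ell+1})\le F_{b_\ell}(y_\ell)\qquad(\ell<n).\tag{11}$$

If $t_{b_\ell}\le y_{\ell+1}$, the left side is the minimum of $F_{b_\ell}$. Otherwise $y_\ell<y_{\ell+1}<t_{b_\ell}$. By Lemma 1, $y_{\ell+1}$ supports $F_{b_\ell}$ on $[y_\ell,\infty)$, so

$$V_{b_\ell}(y_{\ell+1})=F_{b_\ell}(y_{\ell+1})\le\max\{F_{b_\ell}(y_\ell),F_{b_\ell}(t_{b_\ell})\}=F_{b_\ell}(y_\ell).$$

Now (10) and (11) give $F_{b_{\ell+1}}(y_{\ell+1})\le F_{b_\ell}(y_\ell)+G_{B_{\ell+1}}(y_{\ell+1})$. Also $F_{b_1}(y_1)\le G_{B_1}(y_1)$. Adding these inequalities yields $\rho_p\le F_p(y_n)\le\sum_\ell G_{B_\ell}(y_\ell)$, which is the minimum of (1). ∎

## 5. Extension to a nearly linear number of calls

The online algorithm examines every column at every step. Yet each answer also tells us that $f$ lies above a certain parabola, and such bounds can rule out columns without a call. If the steps are batched and taken in random order, they rule out most columns.

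**Theorem 5.** *Suppose (8) holds. There is a randomized algorithm that always solves (1) exactly and makes $O(p\log^2p)$ calls in expectation. It uses polynomially many other operations, including square roots.*

*Proof.* We compute $t_1,\dots,t_p$ in (9).

*Batches.* Process the index range $\{0,\dots,p\}$ recursively. For a range $\{l,\dots,r\}$ with $l<r$, let $m=\lfloor(l+r)/2\rfloor$. First process $\{l,\dots,m\}$, then run the following *batch*, and finally process $\{m+1,\dots,r\}$.

Let $I$ be the union of the columns $I_a^m$ with $l\le a\le m$. It is the interval $\{t:t\ge\min_{l\le a\le m}t_a\}$. For every *row* $j\in(m,r]$, the batch finds the minimum and the smallest minimizer of

$$E_j=V_m+G_{(m,j]}\quad\text{over }I.$$

On reaching the single index $j\ge1$, let $t_j$ be a point of lowest value among those found for row $j$ in its batches.

This choice is correct. By (10), $E_j\ge F_j$, with equality on $I_a^{j-1}\subseteq I_a^m$ for $l\le a\le m$. Every pair $a<j$ is separated by one batch, so $t_j$ minimizes $F_j$. It remains to show that a batch with $\nu$ nonempty columns and $n$ rows takes $O(n+\nu\log(n+1))$ expected calls. Summing over the recursion then gives the theorem.

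*Excluded regions.* For a point $(t,y)$ of the plane with $t\in I_a^m$, define its *key* for row $j$ as

$$\Big(\rho_a+\Lambda_{(a,j]}\big(y+q_{(a,j]}(t)\big),\ t\Big).$$

Keys are ordered lexicographically. By (10), the first entry is $E_j(t)$ when $y=f(t)$. Solving row $j$ means finding the smallest key $\kappa_j$ on the graph of $f$ over $I$. Let $R_j$ be the set of points whose key for row $j$ is smaller than $\kappa_j$.

Likewise, a call excludes the points $(t,y)$ over its interval for which $(\alpha t^2-\beta t+y,\,t)$ is lexicographically smaller than its answer. If the answer is $\infty$, it excludes all points over the interval. Let $R_0$ be the set excluded by the calls made before this batch. All of these sets avoid the graph of $f$ and are closed under decreasing $y$.

*Solving a batch.* Take the rows in uniformly random order. When row $j$ comes up, call a point over $I$ *free* if it lies neither in $R_0$ nor in $R_i$ for a row $i$ already solved in this batch. Every point on the graph of $f$ over $I$ is free.

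Say that one column is *at least as promising* as another if, for each free point over the second, it has a free point whose key is no larger. This is a total preorder, because keys are totally ordered. Starting with the most promising column, minimize $E_j$ over the closure of each column with one call. Stop when no remaining column has a free point with a smaller key than the best one found. The result is $\kappa_j$. All comparisons involve polynomially many known parabolic arcs, so they take polynomial time.

Call a column *conflicting* if it has a free point in $R_j$. The conflicting columns come first in the order. If the column containing the minimizer is not among them, it comes next, since it has a free point with key $\kappa_j$ and the others have only larger keys. So row $j$ uses at most one call more than its number of conflicting columns.

*Counting conflicts.* Fix a set $P$ of rows. For each $j\in P$ and each column over which

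$$R_j\setminus\Big(R_0\cup\bigcup_{i\in P\setminus\{j\}}R_i\Big)$$

is nonempty, choose one *witness* point from this set and label it $j$. We claim that there are at most $2|P|+\nu$ witnesses.

The witnesses have distinct abscissae, because the regions are closed downward. None has the abscissa of a point returned before the batch, since at such an abscissa $R_0$ contains everything below the graph.

Suppose there are witnesses at $u_1<u_2<u_3$ with labels $i,j,i$, where $i<j$. Define a new penalty $\tilde f$ as follows. It agrees with $f$ at the points returned before the batch, its graph contains the three witnesses, and it is $\infty$ elsewhere. Its graph avoids $R_0$, so it gives the same answers as $f$ to all calls before the batch. The algorithm is correct for every penalty, so $t_1,\dots,t_m$ and $\rho_1,\dots,\rho_m$ are also valid for $\tilde f$. In the next two paragraphs, $E$, $G$ and $V$ refer to $\tilde f$, while the regions stay fixed.

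Let $e$ be the first entry of $\kappa_i$. The witnesses at $u_1$ and $u_3$ are the only points of the graph of $\tilde f$ in $R_i$. Hence

$$E_i(u_1)\le e,\qquad E_i(u_3)\le e,\qquad E_i\ge e\ \text{ on }(u_1,u_3).\tag{12}$$

For row $j$, the middle witness has the smallest of the three keys. Thus $E_j(u_2)\le E_j(u_3)$, and $E_j(u_2)<E_j(u_1)$ because $u_1<u_2$.

Write $\delta_u(F)$ for the height at $u$ of the chord of $F$ between $u_1$ and $u_3$, minus $F(u)$. We have $\delta_{u_2}(E_j)>0\ge\delta_{u_2}(E_i)$, and therefore $\delta_{u_2}(G_{(i,j]})>0$. Let $z$ maximize $\delta_u(G_{(i,j]})$ over $[u_1,u_3]$. Then $z\in(u_1,u_3)$, and $z$ supports $G_{(i,j]}$ on this interval. Lemma 1 gives $\delta_z(V_m)\ge0$. By (8), $G_{(m,i]}$ is a positive multiple of $G_{(i,j]}$ plus a convex quadratic, so $\delta_z(G_{(m,i]})>0$. Adding, we get $\delta_z(E_i)>0$, which contradicts (12).

Read from left to right, the labels therefore contain no subsequence $i,j,i$ with $i<j$. In particular, no two distinct labels alternate four times. After consecutive repetitions are merged, they form a Davenport–Schinzel sequence of order two, whose length is at most $2|P|-1$ [14]. Consecutive witnesses with the same label lie over different columns, so at most $\nu-1$ repetitions were merged. The claim follows.

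*Expected cost.* We finish by backwards analysis [15]. Condition on the history before the batch and on the set $P$ of the first $h$ rows in the random order. The $h$-th row is uniform in $P$, and its conflicting columns correspond to the witnesses bearing its label. Its expected number of calls is thus at most $1+(2h+\nu)/h$. Summing over $h\le n$ gives at most $3n+\nu(1+\ln n)$. ∎

**Example 4** (Sorted $\ell_q$). *Take $\psi(t)=t^q$ with $0<q<1$ in Example 2. Each $G_B$ has at most one positive local minimizer [8, Proposition IV.1], which is available in closed form for $q=\frac12$ and $q=\frac23$. Theorem 4 gives a global solution of the proximal problem studied in [8] using $O(p^2)$ such scalar computations and other operations, for all positive sorted weights and all step sizes. Theorem 5 reduces the expected number of scalar computations to $O(p\log^2p)$. For weights in any other order, Theorem 2 applies.*

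## 6. Conclusion

We have shown that penalized isotonic regression on a chain costs $\Theta(p^2)$ scalar proximity operators in the worst case, however nonconvex the penalty is. With sorted weights, online pooling remains exact and $O(p\log^2p)$ calls suffice in expectation. A single weight out of order can restore the quadratic cost. The nearly linear bound counts calls only, and we leave open whether the remaining work can be made nearly linear too. We also leave open whether a bound independent of the penalty holds for the rooted tree orders considered in [4].
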